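# Self-Play without a Preference Model: The Minimax Trade-off between Prompts, Epochs and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play RLHF seeks a policy that no opponent can exploit. Under general preferences, guarantees of this kind usually assume a correct model of the entire preference function, although practical algorithms store only policies. We assume instead that a finite policy class $\Pi$ contains a Nash policy, and we determine the minimax exploitability up to logarithmic factors. With $N$ prompts, at most $E$ labels per prompt, $n$ labels in total, coverage coefficient $K$ and $L=\log|\Pi|$, it is

$$\frac LN+\frac1{\sqrt E}+\sqrt{\frac{KL}{n}}+\Big(\frac{K^2L}{nE}\Big)^{1/4}.$$

The upper bound holds for every KL coefficient $\alpha\ge0$, and the lower bound holds at $\alpha=0$. Thus revisiting prompts replaces the preference model: $\widetilde O(KL/\epsilon^2)$ labels suffice, as they do when a correct model is available. Fresh prompts cannot replace revisits. When prompts are plentiful we find the rate up to universal constants, and even with unlimited prompts, $E$ epochs leave exploitability $\Theta(\min\{1,\log^2K/E^2\})$.

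## 1 Introduction

Reinforcement Learning with Human Feedback (RLHF) trains a language model from comparisons between responses. When no scalar reward explains the comparisons, the natural target is a Nash policy, which wins at least half the time against every opponent (Dudík et al., 2015; Munos et al., 2023). Self-play is the standard way to look for one.

The paper *Provably Efficient and Practical Self-Play for Better LLM Alignment*, which we call the TANPO paper after its algorithm, pairs a max-player with an exploring min-player. It proves a regret bound and rewrites both updates in terms of policies alone. It leaves two issues open. *First*, the rewriting needs the Bradley–Terry (BT) model. Its analysis of general preferences requires a class containing the true preference between every pair of responses, and a policy does not encode that much. *Second*, its experiments keep improving during a second epoch on the same prompts. Its theory draws a new prompt for every label, so it cannot say what a second visit is worth.

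We therefore ask: *Can self-play reach an unexploitable policy when only the Nash policy is realizable, and how many prompts, epochs and labels does this take?*

The two issues turn out to be linked. Without a preference model, the response that exploits a policy may change unpredictably from prompt to prompt. The min-player must find it anew each time, which takes several labels on the same prompt.

**Contributions.**

1. We give a two-agent algorithm that attains the rate in the abstract (Theorem 1). It needs no preference model, no closure property of $\Pi$ and no regularization. In particular, $\widetilde O(L/\epsilon)$ prompts and $\widetilde O(KL/\epsilon^2)$ labels give exploitability $\epsilon$.

2. We prove that all four terms are necessary (Theorem 2). One consequence is that giving every prompt the same number of epochs is polynomially wasteful.

3. When prompts are plentiful, we prove that the minimax exploitability is of order
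$$\min\Big\{1,\frac{\log^2K}{\sqrt E\,\min\{E,\log N\}^{3/2}}\Big\}$$
(Theorem 3). Further epochs then help polynomially, and further prompts at most logarithmically.

**Related Works.** Appendix A compares these results with earlier work and credits the techniques we use.

## 2 Preliminaries

**RLHF pipeline.** Prompts are drawn from an unknown distribution $d_0$ on a countable set, and responses lie in a finite set $\mathcal A$. A duel of $a$ against $b$ on prompt $x$ returns an independent label $y\in\{0,1\}$ with mean $\frac12+g_x(a,b)$. We assume only that $g_x(a,b)=-g_x(b,a)$. We extend $g_x$ bilinearly to distributions and omit $x$ when it is fixed.

An *$(N,E,n)$-learner*, where $n\le NE$, receives $N$ independent prompts. It requests duels between any responses, adaptively and in any order. It uses at most $E$ labels on each drawn prompt and at most $n$ labels in expectation overall. Its output may be any policy. Training for $E$ epochs corresponds to $n=NE$, and the usual online protocol to $E=1$.

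**Two-Agent Zero-Sum Games.** Given $\alpha\ge0$ and a reference policy of full support, the payoff of $\mu$ against $\pi$ on prompt $x$ is

$$V_x(\mu,\pi)=g_x(\mu,\pi)-\alpha D_{\rm KL}(\mu\|\pi_{\rm ref})+\alpha D_{\rm KL}(\pi\|\pi_{\rm ref}).$$

As in Munos et al. (2023), payoffs are win probabilities, whereas the TANPO paper uses their logits. A policy $\pi^*$ is *Nash* if $\max_\mu V_x(\mu,\pi^*)=0$ for every $x$.

**Performance Metric.** The exploitability of $\pi$ is

$${\rm Gap}(\pi)=\mathbb E_{x\sim d_0}\max_\mu V_x(\mu,\pi).$$

The opponent $\mu$ need not belong to $\Pi$. Both $V_x(\mu,\cdot)$ and ${\rm Gap}$ are convex. Throughout, $c$ and $C$ denote positive universal constants.

## 3 Theory-Motivated Algorithm

### 3.1 Setup

The learner knows a class $\Pi$ with $\log|\Pi|\le L$, where $L\ge1$. It also knows a sampling policy $\nu$ and an integer $K\ge2$ such that $\pi\le K\nu$ pointwise for all $\pi\in\Pi$. Define the *advantage* of a response $b$ over $\pi$ by

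$$A_\pi(b)=g(b,\pi)+h_\pi(b),\qquad h_\pi(b)=\alpha\Big[D_{\rm KL}(\pi\|\pi_{\rm ref})-\log\frac{\pi(b)}{\pi_{\rm ref}(b)}\Big].$$

The offset $h_\pi$ is known, and we set it to zero when $\alpha=0$.

**Lemma 1.** *A Nash policy satisfies $A_{\pi^*}\le0$ and $|h_{\pi^*}|\le\frac12$ everywhere. For any weights $w$ on $\Pi$ and any $\mu$,*

$$V_x(\mu,\mathbb E_{\pi\sim w}\pi)\le\mathbb E_{b\sim\mu}\mathbb E_{\pi\sim w}A_\pi(b).\tag{1}$$

We discard the policies that violate $|h_\pi|\le\frac12$ somewhere, so from now on $|A_\pi|\le1$.

We use two unbiased estimates of $A_\pi(b)$. The *on-policy estimate* $\hat A_\pi(b)$ adds $h_\pi(b)$ to the average of $y-\frac12$ over duels of $b$ against independent draws from $\pi$. The *shared estimate* uses $m$ duels of $b$ against draws $a_i\sim\nu$ and serves all policies at once:

$$\tilde A_\pi(b)=h_\pi(b)+\frac1m\sum_{i=1}^m\Big(y_i-\frac12\Big)\frac{\pi(a_i)}{\nu(a_i)}.\tag{2}$$

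### 3.2 Theoretical Algorithm Framework

The max-player holds weights $w_t$ on $\Pi$, and its policy is the mixture $\pi^t=\mathbb E_{\pi\sim w_t}\pi$. Each episode handles one prompt.

**In the first stage**, the min-player draws candidate responses from $\nu$.

**In the second stage**, it screens them in duels against policies sampled from $w_t$.

**In the final stage**, the max-player uses (2) to penalize the policies that a successful candidate beats. By Lemma 1, no response has a positive advantage over $\pi^*$.

The screening rule matters. Finding a response that beats the mixture by $\epsilon$ costs about $K/\epsilon^2$ labels, yet that response may refute only an $\epsilon$ fraction of the weight. This leads to $KL/\epsilon^3$ labels in total. If instead we look for a response that beats a fraction $\rho$ of the individual policies by a margin $\tau$, we pay $K/(\rho\tau^2)$ labels and refute weight $\rho$. The cost per unit of progress is then $K/(\rho\tau)^2$, which depends only on the exploitability $\rho\tau$.

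## 4 Two Self-Play Algorithms

### 4.1 Multi-Epoch Nash Policy Optimization

Fix $\epsilon\in(0,\frac12]$ and a per-prompt budget parameter $B\in[\epsilon^{-2},K\epsilon^{-2}]$. With $C_0$ a large universal constant, set

$$\sigma=\sqrt{K/B},\quad\theta=\epsilon^2/\sigma^2,\quad\kappa=\min\{1,\theta^2/\epsilon\},\quad D=2+\lceil\log_2(1/\epsilon)\rceil,\quad\Lambda=C_0\log(K/\epsilon).$$

Then $\sigma\ge\epsilon$ and $1/K\le\theta\le1$. Let $\Gamma=\{2^i\epsilon:i\ge0\}\cap(0,1]$ and $\mathcal T=\{2^i\sigma:i\ge0\}\cap(0,1]$. Write $[z]_a^b$ for $z$ clipped to $[a,b]$.

A *test* consists of a column of the following table, a scale $\tau$ allowed by that column, and a level $\gamma\in\Gamma$ with $\gamma\le\tau$. There are at most $D^2$ tests. Tail tests handle advantages large enough for (2) to resolve on one prompt. Mean tests accumulate smaller ones across prompts.

| | Tail test | Mean test |
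|---|---|---|
| Scale | $\tau\in\mathcal T$ | $\tau=\min\{\sigma,1\}$, with $\tau'=\sigma^2/\tau$ |
| Score $\phi(z)$ | $\tau\mathbf 1\{z\ge3\tau/4\}$ | $[z]_{-2\tau}^{2\tau}$ |
| Loss $\ell(z)$ | $\frac12\mathbf 1\{z\ge\tau/4\}$ | $\frac{\gamma}{8\sigma^2}[z]_{-\tau'}^{3\tau'}$ |
| Candidates $k$ | $\min\{K,\lceil B\gamma\tau\rceil\}$ | $\lceil B\gamma^2\rceil$ |
| Sampled policies $S$ | $\lceil\Lambda\tau/\gamma\rceil$ | $\lceil\Lambda\tau^2/\gamma^2\rceil$ |
| Shared duels $m$ | $\lceil\Lambda K/\tau^2\rceil$ | $\lceil\Lambda B\rceil$ |
| Frequency $q$ | $\kappa\tau K/k$ | $\kappa\epsilon/\theta^2$ |

---

**Algorithm 1** Multi-Epoch Nash Policy Optimization (MENPO)

Start with uniform $w_1$. For $t=1,\dots,N_0:=\lceil D^2L/(\kappa\epsilon)\rceil$:

1. Take a new prompt. Select one test, each with probability $q/D^2$. With the remaining probability, keep $w_{t+1}=w_t$.
2. Draw $k$ candidates independently from $\nu$.
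3. For each candidate $b$, draw $S$ policies from $w_t$. Estimate each advantage on-policy with $\lceil\Lambda/\tau^2\rceil$ duels. The score of $b$ is the average of the $S$ values $\phi(\hat A_\pi(b))$.
4. Accept the first candidate $b$ with score at least $\gamma/2$. If there is none, keep $w_{t+1}=w_t$.
5. For an accepted $b$, run $m$ new duels and set $w_{t+1}(\pi)\propto w_t(\pi)\big(1-\ell(\tilde A_\pi(b))\big)$.

**Output** the average of the policies $\pi^t$.

---

### 4.2 Few Epochs and a Single-Candidate Variant

With few labels per prompt, the min-player cannot tell whether a candidate beats $\pi^t$. It can still estimate, without bias, a polynomial that is small for losing candidates and large for winning ones. Let $\alpha=0$, let $T_d$ be the Chebyshev polynomial of degree $d$, and put

$$\psi(z)=(1+z)\,\frac{T_d(1+2z)-1}{z}=\sum_{j=0}^dc_jz^j.$$

Take $d=\min\{E-1,\lfloor(\log N)/8\rfloor\}$, and let $r$ be the largest odd integer with $dr\le E-1$.

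---

**Algorithm 2** Chebyshev-Exploiter Nash Policy Optimization (CENPO)

Start with uniform $w_1$ and set $\eta=\sqrt{2L/N}/(K6^d)$. For $t=1,\dots,N$:

1. Take a new prompt and draw $b\sim\nu$.
2. Run $d$ groups of $r$ duels of $b$ against independent draws from $\pi^t$. Set $s_i=1$ if $b$ wins most duels of group $i$, and $s_i=-1$ otherwise.
3. Compute $Z=\sum_{j=0}^dc_js_1\cdots s_j$.
4. Form (2) from one more duel, and set $w_{t+1}(\pi)\propto w_t(\pi)\exp(-\eta Z\tilde A_\pi(b))$.

**Output** the average of the policies $\pi^t$.

---

## 5 Theoretical Analysis

### 5.1 The Minimax Trade-off

**Assumption 1** (Nash realizability). *The class $\Pi$ contains a Nash policy $\pi^*$.*

**Assumption 2** (Coverage). *Every $\pi\in\Pi$ satisfies $\pi\le K\nu$, and every policy has a best response $\mu\le K\nu$.*

Assumption 2 always holds with uniform $\nu$ and $K=|\mathcal A|$. For $\alpha>0$ it also holds with $\nu=\pi_{\rm ref}$ and $K=\lceil e^{1/\alpha}\rceil$, after discarding policies that cannot be Nash. If its second half is dropped, our upper bounds still hold against all opponents $\mu\le K\nu$. These include every rule that selects one of $K$ samples from $\nu$.

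Let $\mathcal R_\alpha(N,E,n)$ be the minimax value of $\mathbb E\,{\rm Gap}$ for $(N,E,n)$-learners, over all problems that satisfy both assumptions with parameters $K$ and $L$. Put

$$\Psi=\frac LN+\frac1{\sqrt E}+\sqrt{\frac{KL}{n}}+\Big(\frac{K^2L}{nE}\Big)^{1/4}.$$

**Theorem 1** (Upper bound). *For every $\alpha\ge0$, we have $\mathcal R_\alpha(N,E,n)\le C\log^3(KE)\,\Psi$.*

**Theorem 2** (Lower bound). *If $K\ge6$ and $L\ge\log K$, then*
$$\mathcal R_0(N,E,n)\ge \frac{c\min\{1,\Psi\}}{\log^{3/2}(NK)}.$$

**Corollary 1.** *In the setting of Theorem 2, restrict $N$ to be polynomial in $K,L,1/\epsilon$. Up to logarithmic factors, reaching a small exploitability $\epsilon$ has the following costs.*

1. *It takes $L/\epsilon$ prompts and $KL/\epsilon^2$ labels, and one learner attains both.*
2. *The cap $E$ must be at least $\epsilon^{-2}$. For $\epsilon^{-2}\le E\le K\epsilon^{-2}$, the optimal number of labels is $K^2L/(E\epsilon^4)$.*
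3. *If every prompt receives $E$ labels, the optimal number of labels, over all $N$ and $E$, is $L/\epsilon^3+KL/\epsilon^{5/2}$.*

All three follow by solving $\Psi\le\epsilon$. For the third, the constraints $N\ge L/\epsilon$, $E\ge\epsilon^{-2}$ and $NE^2\ge K^2L/\epsilon^4$ give the lower bound. The choice $N=L/\epsilon$, $E=\epsilon^{-2}+K\epsilon^{-3/2}$ attains it.

### 5.2 The Sharp Rate when Prompts Are Plentiful

The factor $\log^{3/2}N$ in Theorem 2 is real.

**Theorem 3** (Value of an epoch). *Let $K\ge6$ and $N\ge(KEL)^{40}$. Up to universal constants,*

$$\mathcal R_0(N,E,NE)\asymp\min\Big\{1,\frac{\log^2K}{\sqrt E\,\min\{E,\log N\}^{3/2}}\Big\}.$$

*The lower bound already holds with $|\Pi|=2$.*

There are thus two thresholds. Below $E\asymp\epsilon^{-1/2}\log K$, no number of prompts gives exploitability $\epsilon$. Polynomially many prompts suffice only when $E$ is about $\epsilon^{-2}$.

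Neither threshold exists under the BT model. There, at $\alpha=0$, the Nash policy is a best response to every policy. It is then enough to compete with $\Pi$, which one label per prompt allows (Dudík et al., 2015).

## 6 Conclusion

A class containing the Nash policy supports self-play at the same label complexity as a correct preference model, provided that prompts can be revisited. We have determined how the achievable exploitability depends on prompts, epochs and labels together.

The results are statistical. Our algorithms keep a weight for each policy, we report no experiments, and we do not analyze TANPO's own iterates. The lower bounds are for $\alpha=0$, so they limit guarantees that are uniform in $\alpha$. They do not exclude faster rates that depend on $1/\alpha$.

## A Related Works

### A.1 Theory of Self-Play RLHF

Dudík et al. (2015) introduced contextual dueling bandits. They learn a mixture that no member of $\Pi$ beats, but responses outside $\Pi$ may still exploit it.

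The closest benchmark is Saha and Krishnamurthy (2022, arXiv:2111.12306). With $K$ responses and a class $\mathcal F$ containing the true preference function, they obtain best-response regret $O(\sqrt{KT\log|\mathcal F|})$. Their method is oracle-efficient and uses one label per prompt. They remark that sublinear best-response regret is impossible without realizability. Every such $\mathcal F$ gives a class of at most $|\mathcal F|$ Nash policies, so Theorem 1 recovers their label complexity, up to logarithms, from a much weaker assumption by revisiting prompts.

Preference models also underlie the TANPO paper, Ye et al. (2024), Lee et al. (2026, arXiv:2602.23116) and Wang, Hong and Wang (2026, arXiv:2609.13564). Huang et al. (2025) and the ENPO algorithm of Nan, Li, Kroer and Lin (2026, arXiv:2606.01382) require the policy class to contain mirror-descent updates. ENPO also revisits stored prompts. It measures the gap within $\Pi$, and its bound grows as the regularization vanishes.

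### A.2 Techniques

An opponent that serves only to expose the learner appears in Jin, Liu and Yu (2022) and in the TANPO paper. Our update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007), used as in Littlestone's (1988) halving argument. Running expensive tests rarely follows Levin's economical work investment strategy, as described by Goldreich (2014). Mhammedi, Foster and Rakhlin (2024) show, in a similar spirit, that resets weaken representation conditions in reinforcement learning.

Moment matching and its duality with polynomial estimators are classical (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2019). Tian, Kong and Valiant (2017) and Vinayak et al. (2019) study populations of coins with few flips each. Aiyer and Shao (2026, arXiv:2610.10795) use moment matching to study repeated comparisons in ranking with heterogeneous users.

## B Theoretical Analysis

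### B.1 Proof of Lemma 1

Expanding the definitions gives
$$V_x(\mu,\pi)=\mathbb E_{b\sim\mu}A_\pi(b)-\alpha D_{\rm KL}(\mu\|\pi).$$
This and convexity of $V_x(\mu,\cdot)$ prove (1).

If $\alpha=0$, taking $\mu$ to be a point mass shows that $A_{\pi^*}\le0$. If $\alpha>0$, then $\pi^*$ is a best response to itself, so $\pi^*\propto\pi_{\rm ref}\exp(g(\cdot,\pi^*)/\alpha)$. Hence $A_{\pi^*}$ is constant. Its mean under $\pi^*$ is zero, so $A_{\pi^*}=0$ and $h_{\pi^*}=-g(\cdot,\pi^*)$. ∎

### B.2 Proof of Theorem 1

**Proposition 1.** *MENPO has expected exploitability at most $CD\epsilon$. It uses at most $2D^2L\max\{\epsilon^{-1},\theta^{-2}\}$ prompts, at most $10\Lambda^2B$ labels on each, and at most $20\Lambda^2D^2K^2L/(B\epsilon^4)$ labels in expectation.*

*Proof.* The prompt count follows from the definition of $N_0$.

**Validity and cost.** In a mean test, $\gamma\le\tau\le\sigma$ gives $k\le K$ and $|\ell|\le3/8$, and the definition of $\kappa$ gives $q\le1$. In a tail test,
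$$k/K\ge\min\{1,\gamma\tau/\sigma^2\}\ge\tau\min\{1,\theta/\epsilon\}\ge\tau\kappa,$$
so again $q\le1$. The algorithm is therefore well defined.

A test uses at most $kS\lceil\Lambda/\tau^2\rceil+m$ labels. Since $B\gamma^2\ge1$, and $\tau\ge\sigma$ in a tail test, this is at most $10\Lambda^2B$ in both columns. For a mean test, $q$ times the cost is thus at most $10\Lambda^2\kappa K/(\theta\epsilon)$. For a tail test, $k\tau\ge\min\{K\tau,B\gamma\tau^2\}\ge K\gamma$, so $q$ times the cost is at most
$$\frac{\kappa\tau K}{k}\Big(\frac{4\Lambda^2k}{\gamma\tau}+\frac{2\Lambda K}{\tau^2}\Big)\le\frac{6\Lambda^2\kappa K}{\epsilon}.$$
An episode therefore costs at most $10\Lambda^2\kappa K/(\theta\epsilon)$ labels in expectation. Multiplying by $N_0\le2D^2L/(\kappa\epsilon)$ gives the label count.

**Estimation errors.** Put $\delta=(\epsilon/K)^{10}$. For fixed $\pi$ and $b$, the error $e$ of either estimate has mean zero and $|e|\le K$. The summands of (2) have second moment at most $K/4$. Hence the shared estimate satisfies $\mathbb Ee^2\le K/(4m)$, and Bernstein's inequality gives
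$$\mathbb P(|e|\ge v)\le2\exp\Big(-\frac{mv^2}{K(1+v)}\Big).$$
Hoeffding's inequality applies to the on-policy estimate. For large $C_0$ we obtain

$$\mathbb P(|e|\ge v)\le\delta/K,\qquad\mathbb E(|e|-v)_+\le\delta.\tag{3}$$

Here $v=\tau'=\max\{\sigma,\sigma^2\}$ for the shared estimate of a mean test, and $v=\tau/4$ in all other cases. We will need no union bound over $\Pi$.

**Screening.** Fix the history, the prompt and the test, and write $w=w_t$. Let $s(b)$ be the expected score of $b$. Define $f(z)=\tau\mathbf 1\{z\ge\tau\}$ for a tail test and $f(z)=\min\{z,\tau\}$ for a mean test. By (3), and by Lemma B.2 with $v=\tau$ for a mean test,

$$\mathbb E_wf(A_\pi(b))-\delta\ \le\ s(b)\ \le\ \delta+\begin{cases}\tau\,w\{A_\pi(b)\ge\tau/2\}&\text{(tail)},\\ \mathbb E_w[A_\pi(b)]_{-\tau}^{2\tau}&\text{(mean)}.\end{cases}\tag{4}$$

Call the screening *correct* if every candidate with $s(b)\ge3\gamma/4$ scores at least $\gamma/2$ and no candidate with $s(b)<\gamma/4$ does. For large $C_0$, this has probability at least $1-\delta$. To see this, apply the multiplicative Chernoff bound in a tail test and Hoeffding's inequality in a mean test, and take a union bound over the $k\le K$ candidates.

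**Gain from an accepted candidate.** Let $\Delta_t=\log w_{t+1}(\pi^*)-\log w_t(\pi^*)$. Always $|\Delta_t|\le\log3$. When $b$ is accepted,
$$\Delta_t\ge\mathbb E_w\ell(\tilde A_\pi(b))+\log\big(1-\ell(\tilde A_{\pi^*}(b))\big).$$
Let $e$ be the error of $\tilde A_{\pi^*}(b)$. Since $A_{\pi^*}\le0$, $\ell$ is nondecreasing and $|\ell|\le\frac12$, the last term is at least $-\ell(e)-\ell(e)^2$. Now suppose $s(b)\ge\gamma/4$, and take expectations over the $m$ new duels.

In a tail test, (3) and (4) give
$$\mathbb E\Delta_t\ge\tfrac12w\{A_\pi(b)\ge\tau/2\}-2\delta\ge\frac{\gamma}{8\tau}-\frac{C\delta}{\epsilon}.$$

In a mean test, put $\lambda=\gamma/(8\sigma^2)\le1/\epsilon$. Lemma B.2 with $v=\tau'$ gives
$$\mathbb E\ell(\tilde A_\pi(b))\ge\lambda\big([A_\pi(b)]_{-\tau'}^{2\tau'}-\delta\big),\qquad\mathbb E\ell(e)\le\lambda\delta.$$
The clipped value here equals the one in (4). Indeed, $\tau'=\tau$ if $\sigma\le1$, and otherwise neither clipping changes $A_\pi(b)\in[-1,1]$. Also $\mathbb E\ell(e)^2\le\lambda^2\mathbb Ee^2\le\lambda^2\sigma^2/4$. Hence
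$$\mathbb E\Delta_t\ge\lambda\Big(\frac\gamma4-3\delta\Big)-\frac{\lambda^2\sigma^2}{4}\ge\frac{\gamma^2}{40\sigma^2}-\frac{C\delta}{\epsilon}.$$

Write $G$ for the leading term, which is $\gamma/(8\tau)$ or $\gamma^2/(40\sigma^2)$. Then $qGk/K$ equals $\kappa\gamma/8$ in a tail test and is at least $\kappa\epsilon(\gamma/\epsilon)^4/40$ in a mean test. In both cases,

$$qGk/K\ge\kappa\gamma/40.\tag{5}$$

**Gain from an episode.** We may generate the candidates by first drawing a pool of $K$ independent samples from $\nu$, and then taking $k$ of them in random order. Condition on the pool. Call a test *active* if some pool member satisfies $\mathbb E_wf(A_\pi(b))\ge\gamma$.

Such a member has $s(b)\ge3\gamma/4$ by (4), and it is a candidate with probability $k/K$. Under correct screening, any accepted candidate has $s(b)\ge\gamma/4$. Therefore every test satisfies

$$\mathbb E[\Delta_t\mid\text{pool, test}]\ge G\,\frac kK\,\mathbf 1\{\text{active}\}-\frac{C\delta}{\epsilon}.\tag{6}$$

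Let $u$ be the maximum of $(\mathbb E_wA_\pi(b))_+$ over the pool. For $z\le1$,
$$z\le\min\{z,\sigma,1\}+\sum_{\tau\in\mathcal T}\tau\mathbf 1\{z\ge\tau\},$$
and the right side has at most $D$ terms. Suppose $u\ge D\epsilon$. At the maximizing $b$, one of these terms has $w$-mean at least $u/D$. That term is bounded above by its scale $\tau$. So the largest $\gamma\in\Gamma$ with $\gamma\le u/D$ defines an active test, and $\gamma\ge u/(2D)$.

By (5) and (6), for every value of $u$,
$$\mathbb E[\Delta_t\mid\text{pool}]\ge\frac{\kappa(u-D\epsilon)}{80D^3}-\frac{C\delta}{\epsilon}.$$

**Summing.** By (1), Assumption 2 and Lemma B.1, the mean of $u$ over the prompt and the pool is at least ${\rm Gap}(\pi^t)/2$. Moreover $\sum_t\Delta_t\le L$. Hence
$$\frac1{N_0}\sum_t\mathbb E\,{\rm Gap}(\pi^t)\le2D\epsilon+\frac{160D^3L}{\kappa N_0}+\frac{CD^3\delta}{\kappa\epsilon}\le CD\epsilon,$$
where we used $\kappa\ge K^{-2}$. Convexity of ${\rm Gap}$ completes the proof. ∎

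*Proof of Theorem 1.* Let $H=C_1\log(KE)$ and $\epsilon=H^2\Psi$. If $\epsilon>\frac12$, output any member of $\Pi$, which has gap at most 1. Otherwise run MENPO with $B=\min\{E/H^2,K/\epsilon^2\}$.

Since $\epsilon\ge H^2/\sqrt E$, we have $B\ge\epsilon^{-2}$. For large $C_1$ we also have $10\Lambda^2\le H^2$ and $20D^2\le H^2$. By Proposition 1, each prompt receives at most $E$ labels. The expected number of labels is at most
$$\max\{H^6K^2L/(E\epsilon^4),\ H^4KL/\epsilon^2\}\le n.$$
The number of prompts is at most
$$\max\{H^2L/\epsilon,\ H^6K^2L/(E^2\epsilon^4)\}\le\max\{N,n/E\}=N.$$
The expected gap is at most $CD\epsilon\le CH^3\Psi$. ∎

### B.3 Proof of Theorem 2

All constructions have $\alpha=0$, at most $K$ responses and uniform $\nu$, so Assumption 2 holds. We bound the average risk under a prior.

**Prompts.** Take $J=\lfloor L/\log2\rfloor$ prompts, each of mass $\min\{1/J,1/(2N)\}$. Put the remaining mass on a prompt where all responses tie. Each of the $J$ prompts has two responses, and a uniformly random one always wins. Let $\Pi$ contain all $2^J$ choices of winners.

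Each prompt is unseen with probability at least $\frac12$, and its expected gap is then $\frac14$. So

$$\mathcal R_0\ge c\min\{1,L/N\}.\tag{7}$$

**Hidden variables.** In the next two constructions, each prompt carries a uniform tag from a large finite set. The prior assigns independent hidden variables to the prompts, and the policies in $\Pi$ ignore the tag.

We view the gap as an expectation over an additional test prompt. We condition on the $N+1$ tags being distinct, which has probability at least $\frac12$. The hidden variables of these prompts are then independent, and the expected number of labels is at most $2n$. The true risk is at least half the conditional risk.

**Proposition 2** (Labels). *Let $K\ge6$, $J=\lfloor L/\log K\rfloor\ge1$ and $0<\gamma\le\frac14$. If*
$$\frac{512\gamma^2n}{JK}\min\Big\{1,\frac{64(1+E\gamma^2)}{K}\Big\}\le1,$$
*then $\mathcal R_0\ge\gamma/8$.*

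*Proof.* A prompt has a tag and a uniform type $j\in[J]$. Each type has a uniform index $i_j\in[K]$, and each prompt has a hidden uniform response $h\in[K]$. Set $g(h,a)=-g(a,h)=\gamma$ for $a\notin\{h,i_j\}$, and let all other pairs tie.

Playing $i_j$ is Nash, so a class of $K^J$ policies satisfies Assumption 1. If the output is $p$ on the test prompt, its gap there is at least $\gamma(1-p(i_j)-p(h))$, and $\mathbb Ep(h)=1/K$.

Fix $j$, and stop the learner if it asks for more than $m=16n/J$ labels on type $j$. By Markov's inequality, the probability of stopping averages to at most $\frac18$ over $j$.

For the stopped learner, let $P_i$ be the law of the experiment given $i_j=i$. Let $P_\varnothing$ be the law when, on type $j$, the response $h$ beats every other response. Let $Q$ count the duels on type $j$ that involve the prompt's hidden response.

The KL divergence between ${\rm Ber}(\frac12)$ and ${\rm Ber}(\frac12+\gamma)$ is at most $4\gamma^2$ in either order. Only the pair $\{h,i\}$ distinguishes $P_i$ from $P_\varnothing$, so the chain rule gives

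$$\frac1K\sum_iD_{\rm KL}(P_\varnothing\|P_i)\le\frac{4\gamma^2}{K}\,\mathbb E_\varnothing Q.\tag{8}$$

We claim that

$$\mathbb E_\varnothing Q\le m\min\{1,\ 64(1+E\gamma^2)/K\}.\tag{9}$$

Since $Q\le m$, we may assume $E\gamma^2\le K/32$. Condition on the drawn prompts, and fix one of type $j$. Let $U\le E$ count its duels, and let $U_h$ count those that involve response $h$. Then $\sum_hU_h\le2U$.

Let $P^h$ be $P_\varnothing$ given that this prompt's hidden response is $h$. Let $P^0$ be the law when all pairs tie on this prompt and the other prompts are unchanged. Then $D_{\rm KL}(P^0\|P^h)\le4\gamma^2\mathbb E^0U_h$. Applying Lemma B.3 to $U_h$ and to $U$, and averaging over $h$, gives
$$\frac1K\sum_h\mathbb E^hU_h\le\frac{4+16E\gamma^2}{K}\,\mathbb E^0U,\qquad\mathbb E^0U\le2\,\mathbb E_\varnothing U+\frac{16E\gamma^2}{K}\,\mathbb E^0U.$$
The second inequality implies $\mathbb E^0U\le4\,\mathbb E_\varnothing U$. Substituting into the first and summing over prompts of type $j$ proves (9).

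By (9) and the hypothesis, (8) is at most $\frac18$. Under $P_\varnothing$, the average of $p(i)$ over $i$ is $1/K$. Pinsker's inequality then gives $\mathbb Ep(i_j)\le\frac1K+\frac14$ for the stopped learner. Adding the stopping probability and averaging over $j$, the conditional risk is at least $\gamma(1-\frac38-\frac2K)\ge\gamma/4$. ∎

**Proposition 3** (Epochs). *Let $K\ge6$ and $d=\min\{E,\lceil\log_2(4NK)\rceil\}$. For a class of two policies, every $(N,E,NE)$-learner has worst-case risk at least $c\min\{1,\log^2K/(\sqrt E\,d^{3/2})\}$.*

*Proof.* Put
$$\zeta=\min\Big\{1,\frac{\log^2K}{4d^2}\Big\},\qquad\rho=\frac18\sqrt{d/E},\qquad\gamma=\rho\zeta.$$
Take the two laws of Lemma B.4 and scale them by $\rho$. This gives $Q_0$ on $[-\rho,0]$ and $Q_1$ on $[-\rho,\rho]$ with equal first $d$ moments. Moreover $Q_1(\{\gamma\})\ge e^{-2d\sqrt\zeta}\ge1/K$.

The responses are $a_0$, $a_1$ and two groups $\mathcal B_0,\mathcal B_1$, each of size $K'=\lfloor(K-2)/2\rfloor\ge2$. A uniform bit $\omega$ is shared by all prompts. On each prompt, every $b$ in either group has a uniform sign $s_b$ and a value $X_b$, all independent. We draw $X_b$ from $Q_0$ if $b\in\mathcal B_\omega$ and from $Q_1$ otherwise. Set
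$$g(b,a_i)=X_b\quad(b\in\mathcal B_i),\qquad g(b,b')=(s_b-s_{b'})/4,$$
and let all other pairs tie. No response beats $a_\omega$, so the two constant policies $a_0,a_1$ form a class satisfying Assumption 1.

*Every other choice is exploitable.* Call $b\in\mathcal B_{1-\omega}$ *good* if $X_b=\gamma$ and $s_b=1$. Even after excluding any one response, a good response exists with probability at least $1-e^{-(K'-1)/(2K)}\ge1/15$. Against $p$, a good response earns
$$\gamma p(a_{1-\omega})+\tfrac12\sum_bp(b)\mathbf 1\{s_b=-1\}.$$
Given $\omega$, the test prompt's hidden variables are independent of the output $p$. Its expected gap is therefore at least
$$\frac\gamma{15}\,p(a_{1-\omega})+\frac1{60}\sum_bp(b)\ge\frac\gamma{15}\big(1-p(a_\omega)\big).$$

*The bit cannot be learned.* Reveal all the signs. For each training prompt and each $b\in\mathcal B_i$, also reveal $E$ labels of $b$ against $a_i$. Any learner can be simulated from these data.

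Code one list of labels as $y\in\{\pm1\}^E$. Its density with respect to the uniform law is $\mathbb E_X\prod_l(1+2Xy_l)$. By Parseval's identity, the squared $L^2$ distance between the densities for $Q_0$ and $Q_1$ is
$$\sum_{j=d+1}^E\binom Ej\big(\mathbb E_{Q_0}(2X)^j-\mathbb E_{Q_1}(2X)^j\big)^2\le4\sum_{j>d}\Big(\frac{eE}{j}\cdot\frac{d}{16E}\Big)^j\le5^{-d}.$$
The distance is zero if $d=E$. Otherwise, summing over at most $NK$ independent lists, the data under the two values of $\omega$ are within total variation $NK2^{-d}\le\frac14$.

Thus $\mathbb Ep(a_\omega)\le\frac58$, and the risk is at least $c\gamma$. Since either $d=E$ or $d\ge\log K$, this is the stated bound. ∎

*Proof of Theorem 2.* It suffices to treat the four terms of $\Psi$ separately. Inequality (7) gives the first, and Proposition 3 gives the second. For the third, apply Proposition 2 with $\gamma=\frac1{32}\min\{1,\sqrt{KJ/n}\}$, noting that $J\ge L/(2\log K)$.

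For the fourth, take $\gamma=\frac1{32}\min\{1,(K^2J/(nE))^{1/4}\}$. If $E\gamma^2\ge1$, Proposition 2 applies. Otherwise $\gamma<E^{-1/2}$, and Proposition 3 gives risk at least $c\gamma\min\{1,\log^2K/\log^{3/2}(NK)\}$, which is enough. ∎

### B.4 Proof of Theorem 3

The lower bound is Proposition 3, because $N\ge K$.

For the upper bound, we may assume $E-1\ge2\log(4K)$, since otherwise the claimed rate is at least a constant. Run CENPO. The condition on $N$ gives $d\ge2\log(4K)$ and $6^d\le N^{1/4}$. Also $E/(6k')\le r\le E$ with $k'=d$, because the largest odd integer below $y\ge1$ is at least $y/3$.

**The polynomial.** All roots of $T_d(1+2z)$ are negative, so its coefficients, and hence the $c_j$, are nonnegative. Thus $\psi$ is nonnegative and nondecreasing on $[0,1]$, and $|Z|\le\psi(1)\le2\cdot6^d$. Since $|T_d|\le1$ on $[-1,1]$,

$$0\le\psi(z)\le2(1-|z|)/|z|\qquad(-1\le z<0).\tag{10}$$

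Let $z_0=(\log(4K)/d)^2\le\frac14$. From $1+2z_0\ge\cosh\sqrt{z_0}$ we get $T_d(1+2z_0)\ge\cosh(d\sqrt{z_0})\ge2K$. Hence $\psi(z_0)\ge K/z_0$.

**The max-player.** Let $X_t=g(b,\pi^t)$ in episode $t$, and let $M$ be as in Lemma B.5. Given the history, the prompt and $b$, the variable $Z$ has mean $\psi(M(X_t))\ge0$ and is independent of the last duel.

The losses $Z\tilde A_\pi(b)$ lie in $[-K6^d,K6^d]$. The standard exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) therefore gives regret at most $K6^d\sqrt{2NL}$ against $\pi^*$ on every sequence. The expected loss of $\pi^*$ is nonpositive, since $g(b,\pi^*)\le0$. Writing $X=X_t$ for a uniformly random $t$, we obtain

$$\mathbb E[X\psi(M(X))]\le K6^d\sqrt{2L/N}\le1/\sqrt E\le1/\sqrt r.\tag{11}$$

**Exploitability.** For $X<0$, inequality (10) and Lemma B.5 give $|X|\psi(M(X))\le6/\sqrt r$. Put $\gamma=2z_0/\sqrt r$. For $X>\gamma$, Lemma B.5 gives $M(X)\ge z_0$, and so $\psi(M(X))\ge K/z_0$. It follows from (11) that
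$$K\,\mathbb E[X\mathbf 1\{X>\gamma\}]\le7z_0/\sqrt r.$$
Best responses satisfy $\mu\le K\nu$. By convexity, the output therefore has expected gap at most
$$\gamma+K\,\mathbb E[X\mathbf 1\{X>\gamma\}]\le\frac{9z_0}{\sqrt r}\le\frac{C\log^2K}{\sqrt E\,d^{3/2}}.$$
Finally, $d\asymp\min\{E,\log N\}$. ∎

### B.5 Technical Lemmas

**Lemma B.1** (Pools). *Let $\mu\le K\nu$ and $f\ge0$. Independent samples $b_1,\dots,b_K\sim\nu$ satisfy $\mathbb E\max_if(b_i)\ge\frac12\mathbb E_\mu f$.*

*Proof.* For $s\ge0$,
$$\mathbb P(\max_if(b_i)>s)\ge1-e^{-K\nu(f>s)}\ge1-e^{-\mu(f>s)}\ge\mu(f>s)/2.$$
Integrate over $s$. ∎

**Lemma B.2** (Clipping). *If $\mathbb Ee=0$ and $\mathbb E(|e|-v)_+\le\delta$, then*
$$\max\{a,\min\{z,b-v\}\}-\delta\le\mathbb E[z+e]_a^b\le\min\{b,\max\{z,a+v\}\}+\delta.$$

*Proof.* The clipped value is at least $a$, and it is at least $\min\{z,b-v\}+\min\{e,v\}$. Taking expectations gives the first inequality. The second is symmetric. ∎

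**Lemma B.3** (Change of measure). *If $0\le U\le E$, then*
$$\mathbb E_PU\le2\,\mathbb E_{P'}U+2E\min\{D_{\rm KL}(P\|P'),D_{\rm KL}(P'\|P)\}.$$

*Proof.* The densities satisfy $p\le2p'+2(\sqrt p-\sqrt{p'})^2$. The integral of $(\sqrt p-\sqrt{p'})^2$ is at most either KL divergence. ∎

**Lemma B.4** (Moment matching). *For $d\ge1$ and $\zeta>0$, there are laws $Q_0$ on $[-1,0]$ and $Q_1$ on $[-1,0]\cup\{\zeta\}$ that have equal first $d$ moments and satisfy $Q_1(\{\zeta\})\ge e^{-2d\sqrt\zeta}$.*

*Proof.* Choose $z_0<\dots<z_d$ in $[-1,0]$ with $T_d(1+2z_i)=(-1)^{d-i}$. Lagrange interpolation gives $f(\zeta)=\sum_il_if(z_i)$ for every polynomial $f$ of degree at most $d$, where $l_i$ has sign $(-1)^{d-i}$. Hence $\sum_il_i=1$ and
$$\sum_i|l_i|=T_d(1+2\zeta)\le T_d(\cosh2\sqrt\zeta)\le e^{2d\sqrt\zeta}.$$
The measures $\sum_i(l_i)_+\delta_{z_i}$ and $\delta_\zeta+\sum_i(-l_i)_+\delta_{z_i}$ have equal moments of orders $0,\dots,d$. Their common mass is at most $\sum_i|l_i|$. Normalize them. ∎

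**Lemma B.5** (Majority). *Let $r$ be odd. Let $M(X)$ be the expected majority of $r$ independent signs, each equal to $1$ with probability $\frac12+X$. Then $M$ is odd and increasing, and for $0<X\le\frac12$,*
$$M(X)\ge\min\{\sqrt rX/2,\ 1/4\},\qquad X\,\frac{1-M(X)}{M(X)}\le\frac3{\sqrt r}.$$

*Proof.* With $j=(r-1)/2$,
$$M'(X)=2r\binom{2j}{j}4^{-j}(1-4X^2)^j\ge\sqrt r\,(1-4X^2)^j.$$
For $X\le1/(2\sqrt r)$ this is at least $\sqrt r/2$. That proves the first bound, and also the second in this range. For larger $X$, we have $M(X)\ge\frac14$, and Hoeffding's inequality gives $1-M(X)\le2e^{-2rX^2}$. The expression is then at most $8Xe^{-2rX^2}\le3/\sqrt r$. ∎
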